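# First-order Methods Avoid Saddle Points in Infinite Dimensions, Unless They Converge Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht proved that a local diffeomorphism of a finite-dimensional manifold almost never converges to an unstable fixed point. We extend their theorem to infinite dimensions, including saddles with continuous spectrum, where the stable manifold theorem does not apply. For an objective with Lipschitz Hessian on a Hilbert space, gradient descent from any nondegenerate Gaussian initialization almost surely does not converge to a strict saddle along an orbit of finite length. This excludes every strict saddle with the Kurdyka–Łojasiewicz property, and all convergence to strict saddles at the rate $O(k^{-1/3}/\log k)$. The exponent is optimal: we construct a strict saddle that attracts an open set at the rate $k^{-1/3}$.

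## 1 Introduction

The standard explanation of why first-order methods do not end at saddle points is Theorem 2 of Lee et al. [15]. If $g$ is a $C^1$ self-map of a finite-dimensional manifold and $\det Dg$ never vanishes, then the points whose orbits converge to an unstable fixed point form a null set.

Many objectives are defined on function spaces, and there the proof fails twice. Diffeomorphisms need not preserve the null sets of the initial distribution. More seriously, the stable manifold theorem needs a gap in the spectrum, whereas the spectrum of a Hessian can fill the whole interval $[\lambda_{\min},0]$.

We prove an avoidance theorem that overcomes both problems, and we determine how far it can be pushed.

* Theorem 1 holds on Banach manifolds and contains the theorem of [15]. For gradient-type maps it needs **no spectral gap**, provided the orbit has finite length. The exceptional initial points lie on countably many Lipschitz hypersurfaces, so they are null for all nondegenerate Gaussian measures at once.
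* Theorem 2 applies this to gradient descent and proximal point. Almost surely, convergence to a strict saddle requires a gapless Hessian, failure of the Kurdyka–Łojasiewicz inequality, and a rate that is not $O(k^{-1/3}/\log k)$. The rate $o(k^{-1/3})$ occurs only on a meagre set.
* Theorem 3 shows that some such restriction is necessary. With a Lipschitz Hessian and a step-size $\alpha<1/L$, an open set can converge to a strict saddle at the rate $k^{-1/3}$.

### 1.1 Related work

The theorem of [15] grew out of [16, 19]. Its determinant condition was relaxed in [22, 7], and Muşat and Boumal [17, Theorem 2] require it only almost everywhere. Non-autonomous and stochastic versions appear in [18, 20]. These results are finite-dimensional. In finite dimensions Theorem 1 recovers [17, Theorem 2]; our gain is in infinite dimensions.

With a spectral gap, center-stable manifolds exist in Banach spaces [13, Theorem 5.1], and pulling them back under differentials with dense range is classical [12]. Part (a) of Theorem 1 is a modest extension of that argument. Smania [23] proves negligibility of stable sets for compact partially hyperbolic maps, and Enciso, Hirsch and Smith [9] treat order-preserving semiflows. We know of no earlier result like part (b), or like the threshold $k^{-1/3}$.

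Without a gap, earlier work concerns Lyapunov instability, which asks only that *some* nearby orbits leave. It holds whenever the spectral radius exceeds one and $Dg$ is Hölder [12, Theorem 5.1.5], and can fail for rougher maps [11, 21]. The saddle of Theorem 3 is therefore Lyapunov unstable, and yet it is not avoided.

Several of our tools are borrowed.

* Comparing two orbits near a saddle is central to [14].
* Inequality (2) is a form of the Eisenberg–Hedlund expansivity criterion [8], and (3) is discrete logarithmic convexity [2].
* Transport through the spectrum of a multiplication operator appears in [11, Example 1.3], for a map that is not Fréchet differentiable.
* Our example also uses the exchange of directions with close growth rates (see [5]), Ballantine's factorization of rotations [4], and gluing in the manner of Whitney [24] and Franks [10].

### 1.2 Organization

Section 2 fixes terminology and Section 3 explains the mechanism informally. Section 4 proves the general theorem, and Section 5 applies it to the algorithms studied in [15]. Section 6 constructs the attracting saddle. Section 7 lists open questions.

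## 2 Preliminaries

Let $E$ be a separable real Banach space with norm $|\cdot|$, and let $\mathcal X$ be a second-countable $C^1$ manifold modelled on $E$. An algorithm is a $C^1$ map $g:\mathcal X\to\mathcal X$, with orbits $x_k=g^k(x_0)$. Local statements are read in charts.

The spectrum $\sigma(A)$ and spectral radius $\rho(A)$ of an operator refer to its complexification. A number $z$ is an *approximate eigenvalue* if $(A-z)v_n\to0$ for some unit vectors $v_n$. Every such $z$ lies in $\sigma(A)$.

**Definition 1 (Strict saddle).** Let $E$ be a Hilbert space and $f\in C^2$. A critical point $x^*$ is a strict saddle if $\lambda_{\min}:=\min\sigma(\nabla^2f(x^*))<0$. We write $W_g$ for the set of $x_0$ whose orbit converges to a strict saddle.

**Definition 2 (Finite length).** A convergent orbit has finite length if $\sum_k|x_{k+1}-x_k|$ converges in a chart around its limit. This does not depend on the chart.

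**Definition 3 (Thin set).** A set $S\subset E$ is a *sheet* if there are $e\in E$ and $\theta>0$ with
$$|e-t(x-y)|\ge\theta\qquad\text{for all }x,y\in S,\ t\in\mathbb R.\tag{1}$$
A countable union of sheets is *thin*. A subset of $\mathcal X$ is thin if it is thin in every chart.

An *open cone* is a nonempty open subset of $E\setminus\{0\}$ that is invariant under nonzero scalars. If no difference of two points of $S$ lies in a given open cone, then $S$ is a sheet: take a ball $B(e,\theta)$ inside the cone.

## 3 Intuition

This section is motivation only. On $L^2[-1,1]$ take $f(x)=\frac12\int s\,x(s)^2ds$. Gradient descent is multiplication $A$ by $1-\alpha s$, and no gap separates the expanding modes from the others. A small perturbation can pass a vector to a slightly slower mode, and can do so repeatedly.

One quantity resists this. Since $A$ is self-adjoint, the growth factor $|Av|/|v|$ cannot decrease when $v$ is replaced by $Av$. For a non-quadratic objective the operator changes along the orbit, and the growth factor can drop by at most the size of each change. With a Lipschitz Hessian, the total drop is controlled by the length of the orbit. Along a short orbit, a separation that starts to grow keeps growing.

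Now suppose that the orbit stays within $\varepsilon$ of the saddle for $k$ steps. A point at that distance with negligible gradient has objective value within $O(\varepsilon^3)$ of the saddle's. The squared step lengths therefore sum to $O(\varepsilon^3)$, and the distance travelled is $O(\sqrt{k\varepsilon^3})$. This is small when $\varepsilon\ll k^{-1/3}$.

## 4 Cones and Unstable Fixed Points

### 4.1 Setup

We first record two standard properties of sheets.

**Lemma 1.** *A thin subset of $E$ is meagre, is covered by countably many Lipschitz hypersurfaces, and is null for every nondegenerate Gaussian measure.*

*Proof.* Let $S\ne\emptyset$ satisfy (1). Its closure does too, so assume $S$ is closed. Choose a functional $\ell$ with $\ell(e)=1$. If $x,y\in S$ and $x-y=w+se$ with $w\in\ker\ell$, then (1) gives $|s|\le|w|/\theta$. So $S$ is the graph of a real Lipschitz function on a subset of $\ker\ell$, and this function extends to all of $\ker\ell$.

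If $|h-e|<\theta$, the translates $S+sh$, $s\in\mathbb R$, are pairwise disjoint by (1). Hence $S$ has empty interior.

The Cameron–Martin space of a nondegenerate Gaussian measure is dense, and translation by its elements preserves null sets [6]. Choose $h$ in that space. If $S$ had positive measure, so would uncountably many disjoint sets, which is impossible. ∎

**Lemma 2.** *Let $U\subset E$ be open, $\phi:U\to E$ be $C^1$, and $S$ be thin. Then $\{x\in\phi^{-1}(S):D\phi(x)\text{ has dense range}\}$ is thin.*

*Proof.* We may assume (1). Given a point $z$ of the set, choose $e'$ with $|D\phi(z)e'-e|<\theta/2$. On a small ball $V$ about $z$ we have $|D\phi\,e'-e|\le\theta/2$ and $\|D\phi\|\le C$.

For $x,y\in V\cap\phi^{-1}(S)$, write $\phi(x)-\phi(y)=B(x-y)$, where $B$ is the average of $D\phi$ over the segment. Then
$$\theta\le|e-tB(x-y)|\le\theta/2+C|e'-t(x-y)|.$$
Thus $V\cap\phi^{-1}(S)$ is a sheet. Countably many such balls cover the set. ∎

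In particular, thinness can be checked in any one atlas.

### 4.2 Unstable Fixed Points

**Definition 4.** A fixed point $x^*$ is *unstable* if $\rho(Dg(x^*))>1$. An unstable fixed point is

* *gapped* if some $r$ with $1<r<\rho(Dg(x^*))$ is not the modulus of an approximate eigenvalue of $Dg(x^*)$;
* *symmetrizable* if $E$ is a Hilbert space and, in some chart near $x^*$, there are Lipschitz operator fields $M,T$ and constants $\mu,C>0$ such that $M(x)$ and $M(x)T(x)$ are self-adjoint, $M(x)\succeq\mu I$, and
$$\|Dg(x)-T(x)\|\le C|g(x)-x|.$$

The second condition involves no gap. If $Dg$ is self-adjoint and locally Lipschitz, it holds with $M=I$ and $T=Dg$.

**Lemma 3.** *A gapped fixed point has a neighborhood $V$ such that the points whose orbits stay in $V$ form a sheet.*

*Proof.* Put $A=Dg(x^*)/r$. By compactness of the circle, there is $c>0$ with $|(I-wA)v|\ge c|v|$ whenever $|w|=1$.

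Fix $v$ and $n$, and set $P(w)=\sum_{k<2n}w^kA^kv$ and $\zeta=e^{i\pi/n}$. Then $(I-wA)P(w)=v-w^{2n}A^{2n}v$. The right side is unchanged when $w$ is replaced by $\zeta w$, so
$$(I-wA)\big(P(w)-P(\zeta w)\big)=w(1-\zeta)AP(\zeta w).$$
On the unit circle this gives
$$|P(w)-P(\zeta w)|\le\frac{\pi\|A\|}{c^2n}\big(|v|+|A^{2n}v|\big).$$
The $n$th Fourier coefficient of $P(w)-P(\zeta w)$ is $2A^nv$. Since also $\rho(A)>1$, we can fix $n$ so large that $\|A^n\|>2$ and
$$4|A^nv|\le|v|+|A^{2n}v|\qquad\text{for all }v.\tag{2}$$

Choose a ball $V$ about $x^*$ on which $\|r^{-m}Dg^m-A^m\|\le1/5$ for $m=n,2n$. For two orbits that stay in $V$, put $d_j=r^{-nj}|x_{nj}-y_{nj}|$. The mean value inequality and (2) give
$$4d_j\le2d_{j-1}+d_{j+1}.$$
If $x_0-y_0$ lies in the open cone $\{v:|A^nv|>2|v|\}$, then $d_1\ge d_0>0$. By induction $d_{j+1}\ge2d_j$ for all $j\ge1$, which contradicts $d_j\le\operatorname{diam}V$. ∎

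The next lemma takes the place of the stable manifold theorem when there is no gap.

**Lemma 4.** *Let $x^*$ be symmetrizable. There are an equivalent norm, numbers $\kappa,\eta>0$ and an open cone $\mathcal C$ with the following property. Let $V$ be the closed ball of radius $\eta$ about $x^*$. If $x_0,\dots,x_n$ and $y_0,\dots,y_n$ are orbit segments in $V$ with*
$$\sum_{k<n}|x_{k+1}-x_k|\le\eta\qquad\text{and}\qquad y_0-x_0\in\mathcal C,$$
*then $|y_n-x_n|\ge(1+\kappa)^n|y_0-x_0|$.*

*Proof.* Let $|v|_x^2=\langle M(x)v,v\rangle$, and use $|\cdot|=|\cdot|_{x^*}$ as the norm. For $v\ne0$ put
$$q(x,v)=|T(x)v|_x/|v|_x.$$
The operator $T(x)$ is self-adjoint for $|\cdot|_x$, so Cauchy–Schwarz gives $|T(x)v|_x^2\le|v|_x|T(x)^2v|_x$. That is,
$$q(x,T(x)v)\ge q(x,v)\qquad\text{whenever }T(x)v\ne0.\tag{3}$$
Since $T(x^*)=Dg(x^*)$, self-adjointness also gives $\sup_vq(x^*,v)=\rho(Dg(x^*))$. Write this number as $1+5\kappa$, and let $\mathcal C=\{v\neq0:q(x^*,v)>1+4\kappa\}$.

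On a fixed ball about $x^*$ there is a constant $C$ such that
$$|q(x,v)-q(y,w)|\le C\big(|x-y|+|v-w|/|v|\big),\tag{4}$$
$$|g(y)-g(x)-T(x)(y-x)|\le C\big(|g(x)-x|+|y-x|\big)|y-x|.\tag{5}$$
For (4), note that $q$ is homogeneous of degree zero in $v$ and is Lipschitz in $(x,v)$ for $|v|=1$. For (5), integrate the bound $\|Dg(z)-T(x)\|\le C|g(z)-z|+\|T(z)-T(x)\|$ over the segment from $x$ to $y$, and use that $g$ and $T$ are Lipschitz.

Take $\eta$ so small that $Dg$ and $T$ are within $\kappa$ of $T(x^*)$ on $V$. Put $\delta_k=y_k-x_k$. We claim that, for small enough $\eta$,
$$q(x^*,\delta_k)\ge1+2\kappa\qquad(0\le k\le n).$$
This holds for $k=0$. Suppose it holds for all $j<k$. For those $j$ we have $|\delta_{j+1}|\ge(1+\kappa)|\delta_j|$ and $|T(x_j)\delta_j|\ge|\delta_j|$. The first inequality gives
$$\sum_{j<k}|\delta_j|\le|\delta_k|/\kappa\le2\eta/\kappa.$$
The second, combined with (3)–(5), gives
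$$q(x_{j+1},\delta_{j+1})\ge q(x_j,\delta_j)-C'\big(|x_{j+1}-x_j|+|\delta_j|\big),$$
where $C'=C+C^2$. Summing over $j<k$ and using (4) at both ends,
$$q(x^*,\delta_k)\ge1+4\kappa-2C\eta-C'(\eta+2\eta/\kappa).$$
This is at least $1+2\kappa$ for an $\eta$ that depends on neither $k$ nor $n$. The claim follows, and with it the growth bound. ∎

Call $x_0$ *regular* if $Dg(x_k)$ has dense range for every $k\ge0$.

**Theorem 1.** *Let $g:\mathcal X\to\mathcal X$ be $C^1$. Consider the regular points whose orbit converges to an unstable fixed point $x^*$ such that either*

*(a) $x^*$ is gapped, or*

*(b) $x^*$ is symmetrizable and the orbit has finite length.*

*These points form a thin set.*

*Proof.* To each gapped fixed point attach the neighborhood $V$ and the sheet $S$ of Lemma 3.

To each symmetrizable fixed point attach the ball $V$ of Lemma 4, and the set $S$ of points whose orbit stays in $V$ and has length at most $\eta$. Two such orbits remain a bounded distance apart. By Lemma 4 their initial difference is not in $\mathcal C$, so this $S$ is also a sheet.

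By second countability, the fixed points of each type are covered by the interiors of countably many neighborhoods $V_i$ of that type. An orbit as in (a) or (b) eventually stays in one of them, and in case (b) its remaining length tends to zero. Hence $x_k\in S_i$ for some $i$ and $k$.

At a regular point, $Dg^k$ is a product of operators with dense range, so it has dense range. By Lemma 2, the regular points of $g^{-k}(S_i)$ form a thin set. Take the union over $i$ and $k$. ∎

**Remark 1.** In finite dimensions every unstable fixed point is gapped, and thin sets are Lebesgue null. If $\det Dg$ never vanishes, every point is regular, and we obtain [15, Theorem 2]. If $\det Dg\ne0$ almost everywhere, preimages of null sets are null. Then almost every point is regular, and we obtain [17, Theorem 2].

## 5 Application to Optimization

From now on $E$ is a separable Hilbert space, and $H=\nabla^2f(x^*)$ at the saddle under consideration.

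### 5.1 Gradient Descent and Proximal Point

The two algorithms are
$$g(x)=x-\alpha\nabla f(x),\qquad g(x)=\arg\min_z\Big(f(z)+\frac1{2\alpha}|z-x|^2\Big).$$

**Assumption 1.** $f\in C^2$ and $\|\nabla^2f\|\le L$.

**Assumption 2.** $\nabla^2f$ is locally Lipschitz.

We say that $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $x^*$ if
$$\varphi'(f(x)-f(x^*))\,|\nabla f(x)|\ge1$$
for all $x$ near $x^*$ with $f(x)>f(x^*)$. Here $\varphi$ is continuous, concave and increasing on some $[0,\epsilon)$, is $C^1$ on $(0,\epsilon)$, and vanishes at $0$. Part 1 of the next lemma is classical [1, 3].

**Lemma 5.** *Let $x_k$ converge to a critical point $x^*$, and suppose that for large $k$*
$$f(x_k)-f(x_{k+1})\ge c|x_{k+1}-x_k|^2,\qquad|\nabla f(x_k)|\le C|x_{k+1}-x_k|.\tag{6}$$

1. *If $f$ has the KL property at $x^*$, the orbit has finite length.*
2. *Under Assumption 2, put $\varepsilon_N=\sup_{k\ge N}|x_k-x^*|$. For large $N$,*
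$$\sum_{k=2N}^{4N-1}|x_{k+1}-x_k|\le C'\Big(\sqrt{N\varepsilon_N^3}+\varepsilon_N\Big).\tag{7}$$
*In particular, the orbit has finite length if $|x_k-x^*|=O(k^{-1/3}/\log k)$.*

*Proof.* For large $k$ the numbers $\Delta_k=f(x_k)-f(x^*)$ decrease to zero. If one of them vanishes, the orbit is constant from then on. Otherwise, concavity and (6) give
$$\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge(c/C)|x_{k+1}-x_k|,$$
which proves part 1.

For part 2, let $K$ be a Lipschitz constant of $\nabla^2f$ near $x^*$. The trapezoid rule on the segment from $x^*$ to $x_k$ gives, for $k\ge N$,
$$\Delta_k\le\tfrac12\langle\nabla f(x_k),x_k-x^*\rangle+K|x_k-x^*|^3\le\tfrac12\varepsilon_N|\nabla f(x_k)|+K\varepsilon_N^3.$$
Suppose $\Delta_{2N}>2K\varepsilon_N^3$. Then $\Delta_k\le\varepsilon_N|\nabla f(x_k)|$ for $N\le k<2N$, and by (6),
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{c}{C^2\varepsilon_N^2}.$$
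Summing over these $k$, we find that in all cases
$$\Delta_{2N}\le2K\varepsilon_N^3+\frac{C^2\varepsilon_N^2}{cN}.$$
By Cauchy–Schwarz and (6), the left side of (7) is at most $\sqrt{2N\Delta_{2N}/c}$. This proves (7). At the stated rate, the right side of (7) with $N=2^n$ is $O(n^{-3/2})$, which is summable. ∎

**Proposition 1.** *Under Assumption 1 with $0<\alpha<1/L$, both algorithms are diffeomorphisms with Lipschitz inverse and satisfy (6). Every strict saddle is an unstable fixed point, and it is gapped unless $\sigma(H)\supset[\lambda_{\min},0]$. Under Assumption 2 it is symmetrizable.*

*Proof.* The maps $I\pm\alpha\nabla f$ are bi-Lipschitz diffeomorphisms, and the proximal map is $(I+\alpha\nabla f)^{-1}$. The two differentials are
$$I-\alpha\nabla^2f(x)\qquad\text{and}\qquad\big(I+\alpha\nabla^2f(g(x))\big)^{-1}.$$
Both are self-adjoint, and both are locally Lipschitz under Assumption 2.

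Critical points are fixed. There, $\sigma(Dg)$ is the image of $\sigma(H)$ under $1-\alpha\lambda$ or $(1+\alpha\lambda)^{-1}$. Each function is positive and strictly decreasing on $[-L,L]$ and equals $1$ at $0$. So a strict saddle is unstable, and any point of $(\lambda_{\min},0)\setminus\sigma(H)$ provides a gap.

Finally, (6) holds with $c=1/(2\alpha)$ and $C=1/\alpha+L$. ∎

**Theorem 2.** *Let $g$ be gradient descent or proximal point, under Assumptions 1 and 2 and with $0<\alpha<1/L$. For every $x_0$ outside a thin set, if $x_k$ converges to a strict saddle $x^*$, then all of the following hold:*

1. *$\sigma(H)\supset[\lambda_{\min},0]$;*
2. *the orbit has infinite length;*
3. *$f$ does not have the KL property at $x^*$;*
4. *$\limsup_k k^{1/3}(\log k)\,|x_k-x^*|=\infty$.*

*Conclusion 1 does not need Assumption 2. Moreover, the points that converge to a strict saddle at the rate $o(k^{-1/3})$ form a meagre set.*

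*Proof.* Conclusions 1 and 2 follow from Theorem 1 and Proposition 1. Lemma 5 then gives 3 and 4.

For the last statement, cover the strict saddles by the interiors of countably many balls from Lemma 4. Fix one such ball $V$, with its norm, its constants $\kappa,\eta$, and a unit vector $e\in\mathcal C$. Let $R\ge1$ be a Lipschitz constant of $g^{-1}$, and choose $m$ with $(1+\kappa)^{2^m-1}\ge4R$.

Let $S_n$ be the set of $x_0$ such that $x_k\in V$ for all $k\ge n$ and
$$\sum_{N\le k<2^mN}|x_{k+1}-x_k|\le\eta\qquad\text{for every power of two }N\ge n.$$
By (7), a point that converges at the rate $o(k^{-1/3})$ to a saddle in the interior of $V$ belongs to some $S_n$. It suffices to show that $S_n$ is nowhere dense.

Take $x_0\in S_n$ and a large power of two $N$, and set $y_0=g^{-N}(x_N+(2R)^{-N}e)$. Then $|y_0-x_0|\le2^{-N}$. If $y_0\in\overline{S_n}$, its orbit stays in $V$ from time $n$ on, so Lemma 4 gives $|y_{2^mN}-x_{2^mN}|\ge2^N$. For large $N$ this exceeds $\operatorname{diam}V$. Thus every point of $S_n$ is a limit of points outside $\overline{S_n}$. ∎

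**Corollary 1.** *In the setting of Theorem 2, suppose that at each strict saddle either $f$ has the KL property or $\sigma(H)$ omits a point of $[\lambda_{\min},0]$. Then $W_g$ is null for every nondegenerate Gaussian measure.*

**Example 1.** The KL property is compatible with a gapless Hessian. Near the origin let $f(x)=\frac12\langle Hx,x\rangle+Q(x)$, where $H$ is any bounded self-adjoint operator and $Q$ is a continuous quartic form with $Q(x)\ge c|x|^4$. Wherever $f>0$,
$$|x|\,|\nabla f(x)|\ge\langle\nabla f(x),x\rangle=2f(x)+2Q(x)\ge c'f(x)^{3/4}|x|.$$
So the KL property holds at the origin, with $\varphi(s)$ a multiple of $s^{1/4}$.

### 5.2 Block Coordinate Descent

Let $P_1,\dots,P_b$ be orthogonal projections with sum $I$. The algorithm is $g=g_b\circ\dots\circ g_1$, where $g_i(x)=x-\alpha P_i\nabla f(x)$. We assume $f\in C^2$, $\|P_i\nabla^2fP_i\|\le L_b$ and $0<\alpha<1/L_b$. As in [15], we follow the quadratic form of the Hessian through one sweep.

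**Proposition 2.** *The differential $Dg$ is everywhere invertible. A strict saddle with $\sigma(H)\cap(-\lambda_0,0)=\emptyset$ for some $\lambda_0>0$ is a gapped unstable fixed point.*

*Proof.* Each $Dg_i=I-\alpha P_i\nabla^2f$ is block triangular with invertible diagonal blocks.

Let $J=Dg(x^*)$ and $Q(v)=\langle Hv,v\rangle$. Put $z_0=v$, $d_i=-\alpha P_iHz_{i-1}$ and $z_i=z_{i-1}+d_i$, so that $z_b=Jv$. We have
$$Q(z_i)-Q(z_{i-1})\le-|d_i|^2/\alpha,\qquad P_iHv=-d_i/\alpha-P_iH(z_{i-1}-v).$$
Since the $d_i$ are orthogonal, it follows that
$$Q(Jv)\le Q(v)-|Jv-v|^2/\alpha,\qquad|Hv|\le C|Jv-v|.\tag{8}$$
The spectral hypothesis gives $|Hv|^2\ge-\lambda_0Q(v)$. With $\kappa=\lambda_0/(\alpha C^2)$ we obtain
$$Q(Jv)\le(1+\kappa)Q(v).\tag{9}$$
Iterating from a vector with $Q(v)<0$ shows that $\rho(J)^2\ge1+\kappa$.

Inequalities (8) and (9) extend to the complexification. Let $z$ be an approximate eigenvalue with $|z|>1$, and choose its unit vectors $v_n$ so that $Q(v_n)$ has a limit $\xi$. By (8), $(|z|^2-1)\xi\le-|z-1|^2/\alpha$, so $\xi<0$. Then (9) gives $|z|^2\ge1+\kappa$. Hence any $r\in(1,\sqrt{1+\kappa})$ provides a gap. ∎

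Theorem 1(a) now gives the following.

**Corollary 2.** *The points from which block coordinate descent converges to such a saddle form a thin set. This includes every strict saddle of finite Morse index.*

### 5.3 Manifold Gradient Descent

Let $\mathcal X$ be a smooth Hilbert manifold with a smooth metric, given in charts by positive invertible operators $M(x)$. Let $R$ be a smooth retraction, and set $g(x)=R(x,-\alpha\operatorname{grad}f(x))$. We impose Assumptions 1 and 2 on the Riemannian Hessian and take $0<\alpha<1/L$.

**Corollary 3.** *Conclusions 1–4 of Theorem 2 hold for all regular $x_0$ outside a thin set, with $H$ the Riemannian Hessian.*

*Proof.* In a chart near a strict saddle put
$$u(x)=-\alpha M(x)^{-1}\nabla f(x),\qquad T(x)=I-\alpha M(x)^{-1}\nabla^2f(x).$$
The identities $R(x,0)=x$ and $D_2R(x,0)=I$ give
$$g(x)-x=u+O(|u|^2),\qquad Dg(x)=T(x)+O(|u|).$$
In particular $Dg(x^*)=I-\alpha H$, and the spectral statements of Proposition 1 hold. Since $MT$ is self-adjoint, the saddle is symmetrizable.

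As $x\to x^*$, Taylor's formula gives
$$f(x)-f(g(x))\ge(1/\alpha-L/2)\langle M(x^*)u,u\rangle+o(|u|^2).$$
So (6) holds. Apply Theorem 1 and Lemma 5. ∎

### 5.4 Mirror Descent

Let $\Phi:E\to\mathbb R$ have a locally Lipschitz Hessian $M=\nabla^2\Phi\succeq\mu I$, with $\mu>0$. Then $\nabla\Phi$ is a diffeomorphism, and the algorithm is $g=(\nabla\Phi)^{-1}\circ(\nabla\Phi-\alpha\nabla f)$.

**Corollary 4.** *Under Assumptions 1 and 2 with $0<\alpha<\mu/L$, conclusions 1–4 of Theorem 2 hold outside a thin set, with $H$ replaced by $\tilde H=M(x^*)^{-1/2}HM(x^*)^{-1/2}$.*

*Proof.* Put $T=I-\alpha M^{-1}\nabla^2f$. Then $Dg(x)=M(g(x))^{-1}M(x)T(x)$, which is invertible. Near a fixed point it equals $T(x)+O(|g(x)-x|)$.

At a strict saddle, $Dg$ is similar to the positive operator $I-\alpha\tilde H$, and $\tilde H$ has negative spectrum. So the saddle is unstable and symmetrizable, and it is gapped unless conclusion 1 holds for $\tilde H$.

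The identity $\alpha\nabla f(x)=\nabla\Phi(x)-\nabla\Phi(g(x))$ gives (6) near $x^*$, with $c=\mu/\alpha-L/2$. Apply Theorem 1 and Lemma 5. ∎

## 6 A Strict Saddle That Attracts an Open Set

**Theorem 3.** *Let $L>0$ and $0<\alpha<1/L$. On a separable Hilbert space there is a function $f$ with $\|\nabla^2f\|\le L$, a globally Lipschitz Hessian, and a strict saddle at $0$, such that gradient descent satisfies $|x_k|\asymp k^{-1/3}$ for every $x_0$ in some open ball.*

Every nondegenerate Gaussian measure gives this ball positive probability. So finite length cannot be dropped from Theorem 1(b), and $o(k^{-1/3})$ cannot be replaced by $O(k^{-1/3})$ in Theorem 2.

After rescaling $f$ we may assume $\alpha=1$ and $L<1$. We work in $E=Z\oplus Y$, where $Z=\ell^2$ and $Y=L^2(\mathbb R/\mathbb Z)$. A reference orbit in $Z$ will approach $0$ along a curve of infinite length. As it moves, small changes of the Hessian will carry every vector of $Y$ through the contracting part of the spectrum.

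Put $t_k=k^{1/3}$. The parameters $s,t$ below are large. We write $u=\mathcal O(t^{-p})$ if $u$ is smooth and $u$ and each of its derivatives are $O(t^{-p})$.

### 6.1 Transport through the Spectrum

Let $\nu=L/2$ and $a(y)=\nu\big(\frac1{64}-\sin^2\pi y\big)$. Functions act on $Y$ by multiplication.

**Lemma 6.** *There are self-adjoint operators $X(t)=a+\mathcal O(t^{-1})$ on $Y$ such that, for each large $k_0$, the norm of $e^{X(t_{k-1})}\cdots e^{X(t_{k_0})}$ decays exponentially in $k$.*

*Proof.* There are symmetric $2\times2$ matrices $S_1,\dots,S_q$ such that $e^{S_q}\cdots e^{S_1}$ is the rotation by $\pi/2$. Indeed, the products of positive definite matrices form a group. If $P,Q$ are positive definite and do not commute, the orthogonal polar factors of $P^sQ$, $0\le s\le1$, form a nonconstant path of rotations in this group. The group therefore contains all rotations.

For a large integer $j$, let $m$ be the power of two with $m\le j<2m$. Cut the circle into the cells $I_l=[l/m,(l+1)/m)$, and pair $I_l$ with $I_{l+1}$ when $l\equiv j\pmod2$. A $2\times2$ matrix $S$ defines an operator $S^{(j)}$ on $Y$, which acts on the paired values $(v(y),v(y+1/m))$. Let $a_j$ be the step function obtained by averaging $a$ over each pair of cells. Then $|a_j-a|\le C/j$, and $a_j$ commutes with every $S^{(j)}$.

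Choose nonzero smooth functions $\beta_0,\dots,\beta_q$ with values in $[0,1]$ and compact support in $(0,1)$. Let $\beta_1,\dots,\beta_q$ be supported in disjoint intervals, ordered from left to right, and let $\beta_0=1$ on an interval containing all of them. For $j\le t\le j+1$ define
$$X(t)=a+\beta_0(t-j)(a_j-a)+\sum_{i=1}^q\frac{\beta_i(t-j)}{\sum_k\beta_i(t_k-j)}\,S_i^{(j)}.$$
The denominators are of order $j^2$, so $X=a+\mathcal O(t^{-1})$.

Call the steps $j^3\le k<(j+1)^3$ *round $j$*. It has $n_j\ge3j^2$ steps. Over the interval where $\beta_0=1$, the factors $e^{X(t_k)}$ multiply to a power of $e^{a_j}$ times the quarter turn, which exchanges paired cells up to sign. The other factors are multiplication operators of the form $e^{a+O(1/j)}$. Hence round $j$ moves the value at $y$ to $y\pm1/m$ and multiplies its modulus by
$$\exp\big(n_j(a(y)+O(1/j))\big).$$

The pairing alternates with the parity of $j$. During the rounds $m\le j<2m$, each value therefore keeps its direction and visits the points $y\pm l/m$, $0\le l<m$. For either sign,
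$$\sum_{l=0}^{m-1}\sin^2\pi(y\pm l/m)=m/2.$$

Given a large $k$, choose the power of two $m$ with $8m^3\le k<64m^3$. The product in the statement contains all the rounds $m\le j<2m$. Every other factor $e^{X(t_l)}$ has norm at most $\exp(\nu/64+C/t_l)$. So the logarithm of the norm of the product is at most
$$\frac{\nu k}{64}-\nu\cdot3m^2\cdot\frac m2+O(m^2)\le-\frac\nu2m^3+O(m^2).\qquad∎$$

### 6.2 The Reference Orbit

Mollify $\max(0,1-|t|)$ with an even kernel. This gives a smooth $b\ge0$, supported in $(-2,2)$, with $\sum_jb(t-j)=1$ and $\sum_jj\,b(t-j)=t$. With $(e_j)$ the standard basis of $Z$, define
$$\gamma(t)=\sum_j\frac{b(t-j)}{j}\,e_j,\qquad\ell_s(x)=s+\sum_{|j-s|\le7}(j-s)\,j\,\langle x,e_j\rangle.$$
Then $\gamma=\mathcal O(t^{-1})$ and $|\gamma(t)|\ge c/t$. The affine function $\ell_s$ has $\|D\ell_s\|\le Cs$, and $\ell_s(\gamma(t))=t$ for $|t-s|\le5$. For $|t-s|>5$, the vectors $\gamma(s)$ and $\gamma(t)$ are orthogonal. Consequently
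$$|\gamma'(t)|\ge c/t,\qquad|\gamma(t)-\gamma(s)|\ge c\min(1,t-s)/s\quad(t>s).\tag{10}$$

The reference orbit will be $p_k=\gamma(t_k)$. Put $t^+=(t^3+1)^{1/3}$, so that $t_k^+=t_{k+1}$ and $t^+-t=\mathcal O(t^{-2})$. We prescribe the gradient and the value along the curve by
$$G(t)=\gamma(t)-\gamma(t^+)=\mathcal O(t^{-3}),\qquad\phi(t)=-\int_t^\infty\langle G,\gamma'\rangle=\mathcal O(t^{-3}).$$

**Lemma 7.** *There are self-adjoint operators $K_Z(t)=\mathcal O(t^{-1})$ on $Z$ and a constant $\Lambda$ such that $K_Z\gamma'=G'$ and, for each large $k_0$,*
$$\prod_{l=k_0}^{k-1}\big\|I-K_Z(t_l)-(\Lambda/l)I\big\|=O(1/k).$$

*Proof.* Let $\tau=\gamma'/|\gamma'|=\mathcal O(1)$ and $w=G'/|\gamma'|=\mathcal O(t^{-2})$. Set
$$K_Z=w\otimes\tau+\tau\otimes w-\langle w,\tau\rangle\,\tau\otimes\tau+t^{-1}(I-\tau\otimes\tau).$$
Then $K_Z\tau=w$, which is the required identity.

Write a unit vector as $v=\xi\tau+v'$ with $v'\perp\tau$. Since $|w|\le1/(2t)$ for large $t$,
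$$\begin{aligned}\langle K_Zv,v\rangle&=\xi^2\langle w,\tau\rangle+2\xi\langle w,v'\rangle+|v'|^2/t\\&\ge\langle w,\tau\rangle-2|w||v'|+|v'|^2/(2t)\\&\ge\langle w,\tau\rangle-2t|w|^2.\end{aligned}$$
Choose $\Lambda$ with $2t|w|^2\le\Lambda t^{-3}$. For large $t$ the operator $I-K_Z-\Lambda t^{-3}I$ is positive, so its norm is at most
$$1-\langle w,\tau\rangle\le|\tau-w|=\frac{|\gamma'-G'|}{|\gamma'|}=\frac{(t^+)^{-2}|\gamma'(t^+)|}{t^{-2}|\gamma'(t)|}.$$
The product of these bounds telescopes, and $t_k^{-2}|\gamma'(t_k)|=O(1/k)$. ∎

### 6.3 The Objective

*Proof of Theorem 3.* Put
$$H=0\oplus(I-e^a),\qquad K(t)=K_Z(t)\oplus(e^a-e^{X(t)})=\mathcal O(t^{-1}).$$
Then $\|H\|\le L/2$ and $\min\sigma(H)=1-e^{\nu/64}<0$. Consider the quadratic polynomials
$$P_t(x)=\phi(t)+\langle G(t),x-\gamma(t)\rangle+\tfrac12\big\langle K(t)(x-\gamma(t)),x-\gamma(t)\big\rangle.$$
The identities $\phi'=\langle G,\gamma'\rangle$ and $G'=K\gamma'$ give
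$$\partial_tP_t(x)=\tfrac12\big\langle K'(t)(x-\gamma(t)),x-\gamma(t)\big\rangle.\tag{11}$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Let $s_0$ be a large integer and $k_0=s_0^3$. The constants in Steps 1 and 2 do not depend on $s_0$.

*Step 1: a function with Taylor polynomial $P_t$ at $\gamma(t)$.* Let $B_s$ be the open ball of radius $\varrho/s$ about $\gamma(s)$. By (10) and the bounds on $\gamma$ and $\ell_s$, we can fix $\varrho>0$ so small that:

* $|\ell_s(x)-s|\le1$ and $|x|\asymp1/s$ on $B_s$;
* $B_s\cap B_t=\emptyset$ whenever $|s-t|\ge1$.

On $B_s$ define $F_s(x)=P_{\ell_s(x)}(x)$. The function $(t,y)\mapsto s^3P_t(\gamma(s)+y/s)$ and its derivatives are bounded for $|t-s|\le1$ and $|y|\le\varrho$, uniformly in $s$. Also, $\ell_s$ is affine in $y$ with bounded differential. Therefore
$$\|D^iF_s\|\le Cs^{i-3}\qquad(0\le i\le3).$$
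If $\gamma(t)\in B_s$, then $|t-s|<1$ and $\ell_s(\gamma(t))=t$. By (11),
$$F_s(x)-P_t(x)=\int_t^{\ell_s(x)}\partial_uP_u(x)\,du=O(|x-\gamma(t)|^3).$$

Let $s$ range over the grid $s_0,s_0+h,s_0+2h,\dots$, where the constant $h$ is so small that the concentric balls of half the radius cover $\gamma([s_0,\infty))$. Put
$$\chi_s(x)=\chi\big(s|x-\gamma(s)|/\varrho\big),\qquad\psi_s=\chi_s\prod_{s'<s}(1-\chi_{s'}),\qquad F=\sum_s\psi_sF_s.$$
Each $B_s$ meets boundedly many of the others, all of comparable radius. Hence $\|D^i\psi_s\|\le Cs^i$ for $i\le3$. The sum is locally finite away from $0$, and $\sum_s\psi_s=1$ near the curve.

Thus $F$ is smooth away from $0$ and has second-order Taylor polynomial $P_t$ at $\gamma(t)$ for $t\ge s_0$. Moreover,
$$\|D^iF(x)\|\le C|x|^{3-i}\quad(0\le i\le3),\qquad F(x)=0\ \text{ for }|x|\ge C/s_0.\tag{12}$$

*Step 2: making the function quadratic near each $p_k$.* By (10), there is $c'>0$ such that the balls $B(p_k,r_k)$, with $r_k=c'/k$ and $k\ge k_0$, are disjoint. Let $\Pi$ be the projection onto $Z$, and put
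$$Q_k(x)=P_{t_k}(x)+\frac\Lambda{2k}|\Pi(x-p_k)|^2.$$
Taylor's theorem and (12) give $\|D^i(Q_k-F)\|\le Cr_k^{3-i}$ on $B(p_k,r_k)$ for $i\le3$. Since $r_k\le|x|$ on this ball, the function
$$\tilde F(x)=F(x)+\sum_{k\ge k_0}\chi\big(|x-p_k|/r_k\big)\big(Q_k(x)-F(x)\big)$$
also satisfies (12).

It follows that $\tilde F$ is $C^2$, vanishes to second order at $0$, and has a globally Lipschitz Hessian of norm at most $C/s_0$. Take $s_0$ so large that $C/s_0\le L/2$, and set
$$f(x)=\tfrac12\langle Hx,x\rangle+\tilde F(x).$$
Then $\|\nabla^2f\|\le L$, and $0$ is a strict saddle with Hessian $H$.

*Step 3: the dynamics.* We have $Hp_k=0$ and $G(t_k)=p_k-p_{k+1}$. So for $|v|<r_k/2$, gradient descent satisfies exactly
$$g(p_k+v)=p_{k+1}+A_kv,\qquad A_k=\big(I-K_Z(t_k)-(\Lambda/k)I\big)\oplus e^{X(t_k)}.$$
By Lemmas 6 and 7, there is $C_0$ with $\|A_{k-1}\cdots A_{k_0}\|\le C_0/k$ for all $k\ge k_0$. If $|v|<c'/(2C_0)$, then $|A_{k-1}\cdots A_{k_0}v|<r_k/2$ for all such $k$. Induction gives
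$$g^{k-k_0}(p_{k_0}+v)=p_k+A_{k-1}\cdots A_{k_0}v=p_k+O(1/k).$$
Since $|p_k|\asymp k^{-1/3}$, the theorem follows. ∎

## 7 Conclusion

Saddle avoidance needs neither finite dimension nor a stable manifold. For gradient-type methods, finite length of the orbit can replace the spectral gap. When both are absent, avoidance can fail, and for Lipschitz Hessians the transition occurs at the rate $k^{-1/3}$. Three questions remain open.

**The logarithm.** Between the rates $k^{-1/3}/\log k$ and $o(k^{-1/3})$ we have shown only that the stable set is meagre. For which Gaussian measures is it null?

**Smoother objectives.** The function of Theorem 3 is smooth except at the saddle. We do not know whether an analytic or polynomial example exists.

**Coordinate methods.** Cyclic block coordinate descent is not symmetrizable in general, and Corollary 2 requires a gap. It is unclear whether finite length suffices for this method.
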